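\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\cut}{\operatorname{cap}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\Ex}{\mathbb{E}}

\title{Parameterized approximability of the $k$-{\sc Sink Location} problem\\ on planar and minor-free networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In a dynamic network ${\cal N}$, every edge has a capacity and a transit time, and every source holds some supply. The $k$-{\sc Sink Location} problem asks for $k$ points, at vertices or along edges, to which all the supply can be routed as early as possible by a flow that is allowed to split. Belmonte, Higashikawa, Katoh and Okamoto gave an approximation scheme for undirected networks whose running time has $k$ in the exponent, and asked whether $k$ can be removed from the exponent. We show that this is possible on undirected planar networks, and more generally on undirected networks with no $K_h$ minor. For arbitrary capacities, transit times and supplies, a deterministic algorithm finds $k$ sinks whose evacuation time is at most $1+\varepsilon$ times the optimum, in time $f(h,k,\varepsilon)\cdot|{\cal N}|^{O(1)}$ for a computable function $f$. This guarantee is for continuous time; in discrete time there is one additional time step. Unless $FPT=W[1]$, even on planar networks (with zero transit times allowed), the dependence on $1/\varepsilon$ cannot be made polynomial and the additional step cannot be avoided. Under the same assumption, a minor-closed class admits such a scheme if and only if it is not the class of all graphs.
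\end{abstract}

\section{Introduction}

Dynamic network flows describe how long it takes to move people through streets of limited width. When the destinations are shelters that have yet to be built, one obtains the $k$-{\sc Sink Location} problem: place $k$ sinks so that the last evacuee arrives as early as possible. A good sink has to be close to the people it serves, and it also has to be reachable through streets that are wide enough and are not needed by everybody else. The networks of interest are road networks, which are close to planar and contain many cycles, and the number of shelters is small compared with the size of the network.

Belmonte, Higashikawa, Katoh and Okamoto~\cite{BHKO15} showed that on undirected graphs a $(1+\varepsilon)$-approximation can be found by evaluating about $(|V|+|E|/\varepsilon)^k$ sets of sinks, and that the problem is $W[2]$-hard when parameterized by $k$. They closed by asking for a scheme with running time $f(k)\cdot poly(n,1/\varepsilon)$. In this paper, we determine how much of this can be achieved on planar networks. The parameter $k$ can be removed from the exponent, on planar networks and on every class that excludes a minor, but the dependence on $1/\varepsilon$ cannot stay polynomial.

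{\em Related work.} Exact polynomial-time algorithms are known for paths and cycles~\cite{HGK15,BBH21}, for one sink on a tree~\cite{MUMF06}, and for $k$ sinks on a tree when the flow must be confluent~\cite{CG18}. Higashikawa, Nishii, Teruyama and Tokuni~\cite{HNTT23} solved the case of one sink on a grid with uniform capacities and transit times. They named non-uniform grids, grids with holes, and multiple sinks as the next challenges. To our knowledge, no approximation scheme with exponent independent of $k$ was known even for grids.

Two limiting cases have been studied separately. With unlimited capacities, the problem becomes $k$-{\sc Center}. This case has a $(1+\varepsilon)$-approximation in time $f(k,\varepsilon)\cdot n^{O(1)}$ on planar graphs~\cite{FKS19,ABB23}, and Bourneuf and Pilipczuk~\cite{BP25} extended this to every proper minor-closed class. These algorithms rely on each client being served by its nearest center regardless of the other clients. With zero transit times, the problem becomes the congestion version of simultaneous source location~\cite{AGG09}, also studied as graph label selection. For this case, John, Meierhans and Probst Gutenberg~\cite{JMP26} gave an $\tilde O(\log^{1.5}n)$-approximation on general graphs.

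{\em Some definitions.} A {\em dynamic network} ${\cal N}=(G,c,\tau,S)$ has an undirected graph $G=(V,E)$, positive integer capacities $c(e)$, nonnegative integer transit times $\tau(e)$, and a set $S\subseteq V$ of sources. Each source $v$ has a positive integer supply $\sigma(v)$. We write $\sigma(A)=\sum_{v\in A}\sigma(v)$, and $|{\cal N}|$ for the length of the input in binary. Flow may enter $e$ from either end at rate at most $c(e)$, and it reaches the other end $\tau(e)$ later. Flow may split and wait at vertices. A {\em position} is a vertex or a point that subdivides an edge. For a set $X$ of positions, $T(X)$ is the least time by which all the supply can reach $X$, and $OPT=\min\{T(X)\mid |X|\le k\}$.

Time is continuous unless stated otherwise. In the {\em discrete model} of~\cite{BHKO15}, positions lie at integer distances from the vertices and flow moves in integer steps. The evacuation time of $X$ is then $\max\{0,\lceil T(X)\rceil-1\}$, see~\cite{FT98}, and we denote the optimum by $OPT_{\rm d}$. Finally, $a^+=\max\{a,0\}$. For parameterized complexity we refer to~\cite{CFK15}.

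{\em Our contribution.} Our main result is the following.

\begin{theorem}
\label{thm:main}
There are a computable function $f$ and a deterministic algorithm that, given $h$, $k$, $\varepsilon>0$ and an undirected dynamic network with no $K_h$ minor, finds a set $X$ of at most $k$ positions with $T(X)\le(1+\varepsilon)\cdot OPT$ in time $f(h,k,\varepsilon)\cdot|{\cal N}|^{O(1)}$. In the discrete model, evacuation time at most $(1+\varepsilon)\cdot OPT_{\rm d}+1$ can be achieved within the same time bound.
\end{theorem}

The exponent is an absolute constant. All the supply is evacuated, no capacity is exceeded, and the numbers in the input may differ by exponential factors. The function $f$ comes from Ramsey's theorem and is very large.

The algorithm collects {\em requests}, which are sets of sources that its previous attempts failed to evacuate. Congestion creates two difficulties that do not arise for $k$-{\sc Center}. First, even one request is hard to satisfy, because its supply may be split among all the sinks, and the sinks compete for the same edges. We show that a bounded set of candidate sinks suffices for any bounded number of requests (Lemma~\ref{lem:few}). Second, a narrow street is a shortcut for a small group and is useless for a large one, so there is no single metric to work with. We show that only boundedly many failures can occur within one scale of supply, or along decreasing scales (Lemma~\ref{lem:ladder}), and we combine the scales by reweighting (Lemma~\ref{lem:many}).

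Our second result shows that the form of Theorem~\ref{thm:main} is necessary.

\begin{theorem}
\label{thm:hard}
Assume $FPT\ne W[1]$, and consider planar networks with transit times in $\{0,2\}$. No algorithm computes a $(1+\varepsilon)$-approximation in time $f(k)\cdot(|{\cal N}|/\varepsilon)^{O(1)}$, and no algorithm distinguishes $OPT_{\rm d}\le2$ from $OPT_{\rm d}\ge3$ in time $f(k)\cdot|{\cal N}|^{O(1)}$.
\end{theorem}

On general graphs, the reduction of~\cite{BHKO15} already leaves a constant gap. This gives a classification of the minor-closed classes.

\begin{corollary}
\label{cor:dich}
Assume $FPT\neq W[1]$. On a minor-closed class ${\cal C}$ of undirected graphs, $k$-{\sc Sink Location} in continuous time has a $(1+\varepsilon)$-approximation in time $f(k,\varepsilon)\cdot|{\cal N}|^{O(1)}$ if and only if ${\cal C}$ is not the class of all graphs.
\end{corollary}

\section{Parameterized approximation scheme}

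This section proves Theorem~\ref{thm:main}. Throughout, $G$ has no $K_h$ minor and $1/\varepsilon\ge2$ is an integer. A quantity is {\em bounded} if it is at most a computable function of $h$, $k$, $\varepsilon$ and the other numerical parameters of the lemma at hand. {\em FPT time} means a bounded multiple of $|{\cal N}|^{O(1)}$. We start from the classical description of the evacuation time.

\begin{theorem}[\cite{FF62,HT00,FT98}]
\label{thm:HT}
For $X\subseteq V$ and $A\subseteq S\setminus X$, let $o^t(A,X)$ be the largest amount that can be sent from $A$ to $X$ by time $t$ when supplies are unlimited. It equals the maximum of $t|\varphi|-\sum_e\tau(e)\varphi(e)$ over all feasible static flows $\varphi$ from $A$ to $X$. Moreover, $T(X)\le t$ if and only if $o^t(A,X)\ge\sigma(A)$ for all $A\subseteq S\setminus X$. In polynomial time one can test this condition and find a violating set if there is one.
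\end{theorem}

The sampling argument of~\cite{BHKO15} lets us place all the sinks at vertices.

\begin{lemma}
\label{lem:sub}
Subdivide every edge $e$ at distances $j\varepsilon\tau(e)$ from one end, for $0<j<1/\varepsilon$. For every set $X$ of positions, the new graph has a set $X'$ of at most $|X|$ vertices with $T(X')\le(1+2\varepsilon)T(X)$. If the positions in $X$ are integral, the same holds for the distances $\lfloor j\varepsilon\tau(e)\rfloor$.
\end{lemma}

\begin{proof}
We may assume that flow stops at the first sink it meets. If an edge contains an interior sink and another sink, replace all its sinks by its two ends. If an interior sink receives flow from at most one side, move it to the end on that side. Neither operation delays any flow, and both reduce the number of interior sinks. Once neither applies, each interior sink is alone on its edge $e$ and receives flow from both ends, so $\tau(e)\le2T(X)$. Move it to a vertex of the subdivided edge at distance at most $\varepsilon\tau(e)$. The flow from one side stops earlier, and the flow from the other side travels for at most $2\varepsilon T(X)$ longer.
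\qed
\end{proof}

The next lemma is our only use of the excluded minor. It is a variant of an observation of Korhonen and Lokshtanov~\cite{KL24}.

\begin{lemma}
\label{lem:cross}
Let $p_a$ and $q_b$, for $1\le a,b\le h^2$, be vertices, not necessarily distinct, and let $P_{ab}$ be a walk from $p_a$ to $q_b$. Then $P_{ab}$ and $P_{a'b'}$ share a vertex for some $a\ne a'$ and $b\ne b'$.
\end{lemma}

\begin{proof}
Suppose not. Replacing each edge of $K_h$ by a path of four edges gives a subgraph of $K_{h^2,h^2}$. Each of its edges corresponds to a walk, and edges with no common end correspond to disjoint walks. For each vertex of $K_h$, take the union of the walks of its incident edges. These $h$ sets are connected and pairwise disjoint. For each edge of $K_h$, the union of its two middle walks is connected and meets the sets of its two ends. It avoids the other sets and all other middle walks. Hence $G$ has a $K_h$ minor.
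\qed
\end{proof}

{\em Potentials.} We now fix a target time and change the unit of time so that the target equals~$1$. Capacities and transit times become rational. We aim to find $X\in V^k$ with $T(X)\le1+\varepsilon$, under the following assumption:
\begin{equation}
\label{eq:promise}
\text{some } O=(o_1,\dots,o_k)\in V^k \text{ satisfies } T(O)\le1-\varepsilon.
\end{equation}

Choose $\Delta>0$ such that $1$, $\varepsilon$, all transit times, and all the constants $\eta$ used below are integer multiples of $\Delta$. (These constants are finitely many rationals determined by $h,k,\varepsilon$.) A {\em request} is a nonempty set $A\subseteq S$. Its {\em time-expanded network}, which the algorithm never builds, has a source $s^*$ and a {\em node} $(v,t)$ for each $v\in V$ and $t\in\{\Delta,2\Delta,\dots,1\}$. It has the following arcs, whenever both ends exist:
\begin{itemize}
\item $(v,t)\to(w,t+\tau(e))$ of capacity $c(e)\Delta$, for both directions of each edge $e=vw$;
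\item $(v,t)\to(v,t+\Delta)$ of infinite capacity;
\item $s^*\to(v,t)$ of capacity $\sigma(v)\Delta/\varepsilon$, for $v\in A$ and $t\le\varepsilon$.
\end{itemize}
Thus the supply of $A$ is released evenly up to time $\varepsilon$. The copies of an edge $e$ have total capacity at most $2c(e)$. We also view a path through nodes as a walk in $G$.

A {\em potential} is a function $g:V\to\{0,\Delta,\dots,1\}$. We write $\wedge$ and $\vee$ for the pointwise minimum and maximum, and $g^{+\eta}=\min\{g+\eta,1\}$. A vertex, or a tuple of vertices, is identified with the potential that is $1$ there and $0$ elsewhere. The {\em jump} of $g$ on $e=vw$ is
\[
y_g(e)=(|g(v)-g(w)|-\tau(e))^+,
\]
and we put $Y(g)=\sum_e c(e)y_g(e)$. Along a walk $P$, the value of $g$ changes by at most $\tau(P)+y_g(P)$, where edges are counted with multiplicity.

The sink sides of the cuts of finite capacity are exactly the sets $B(g)=\{(v,t)\mid t\le g(v)\}$. The arcs entering $B(g)$ have total capacity
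\[
\cut_A(g)=Y(g)+\sum_{v\in A}\sigma(v)\min\{1,g(v)/\varepsilon\}.
\]
The maximum flow from $s^*$ to $B(g)$ therefore has value
\[
F_A(g)=\min\{\cut_A(g')\mid g'\ge g\}\le\sigma(A).
\]
A potential $g'$ attaining this minimum is a {\em minimizer} for $g$. It satisfies $F_A(g')=F_A(g)$ and $Y(g')\le\sigma(A)$. Finally, let
\[
F_A(g\mid H)=F_A(g\vee H)-F_A(H),\qquad \loss_A(X)=1-F_A(X)/\sigma(A).
\]

\begin{lemma}
\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] $Y$, $\cut_A$ and $F_A$ are submodular with respect to $\wedge$ and $\vee$, and $F_A$ is nondecreasing. In particular, $F_A(g\vee g'\mid H)\le F_A(g\mid H)+F_A(g'\mid H)$.
\item[(b)] $F_A(g^{+\eta})\le F_A(g)+\eta\sigma(A)/\varepsilon$.
\item[(c)] $F_A(g)$ and a minimizer can be computed in polynomial time.
\item[(d)] If $T(X)\le1-\varepsilon$, then $X$ has loss $0$ on every request. If $T(X)>1+\varepsilon$, then a request $A$ with $\loss_A(X)>\varepsilon/2$ can be found in polynomial time.
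\end{enumerate}
\end{lemma}

\begin{proof}
A convex function of $g(v)-g(w)$ is submodular, and a function of $g(v)$ alone is modular. So $Y$ and $\cut_A$ are submodular, and applying this to minimizers gives (a). For (b), shift a minimizer by $\eta$; no jump increases.

For (c), note that for $0\le a\le 1$ we have
\[
\min\{1,a/\varepsilon\}=\min_{z\in\{0,1\}}\big(z+(a-z)^+/\varepsilon\big).
\]
Substituting this into $\cut_A(g')$ gives a function that is jointly submodular in $g'$ and $z\in\{0,1\}^A$. For fixed $z$, minimizing it over real $g'$ with $g\le g'\le1$ is a linear program with a totally unimodular matrix, so its basic solutions are multiples of $\Delta$. The optimal value is submodular in $z$, and submodular function minimization applies.

For (d), suppose that $T(X)\le1-\varepsilon$. Start an optimal evacuation at time $\varepsilon$, sum it over intervals of length $\Delta$, and keep the flow paths that start in $A$. This gives $F_A(X)=\sigma(A)$. If $T(X)>1+\varepsilon$, Theorem~\ref{thm:HT} yields a set $A$ with
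\[
\sigma(A)>o^{1+\varepsilon}(A,X)\ge(1+\varepsilon)\,o^1(A,X)\ge(1+\varepsilon)F_A(X),
\]
and so $\loss_A(X)>\varepsilon/2$.
\qed
\end{proof}

{\em Ladders.} We next bound the length of sequences in which each solution fails on a new request although it does well on the earlier ones. Such sequences underlie the algorithms of~\cite{FPST19,ABB23,BP25}, where a request is a single client. Here we need a condition on the supplies. For a rational $0<\alpha<1$, an {\em $\alpha$-ladder} is a sequence of pairs $(X_j,A_j)$, with $X_j\in V^k$ and $\loss_{A_j}(X_j)>\alpha$, of one of two kinds:
\begin{itemize}
\item {\em decreasing}: $\sigma(A_{j+1})\le\sigma(A_j)/2$, and $\loss_{A_l}(X_j)\le\alpha/4$ for all $l<j$;
\item {\em level}: there is $s>0$ such that, for all $j$, we have $s\le\sigma(A_j)<2s$ and $\sigma(U_j)-F_{U_j}(X_j)\le\alpha s/4$, where $U_j=\bigcup_{l<j}A_l$ and $F_\emptyset=0$.
\end{itemize}

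\begin{lemma}
\label{lem:ladder}
There is a bounded integer $L(\alpha)$ such that no $\alpha$-ladder has length $L(\alpha)$.
\end{lemma}

\begin{proof}
Consider a sufficiently long $\alpha$-ladder, and put $\eta=\alpha\varepsilon/240$. Let $g_j$ be a minimizer for $X_j$ with respect to $A_j$. For a set $I$ of indices, let $A_I=\bigcup_{l\in I}A_l$ and $g_I=\bigwedge_{l\in I}g_l$. Call $I$ {\em admissible} if it is a singleton (for a decreasing ladder) or nonempty (for a level ladder).

\smallskip
{\em Step 1: a gap.} We claim that if $I$ is admissible and $j>\max I$, then
\begin{equation}
\label{eq:gap}
F_{A_I}(X_j)-F_{A_I}(g_I)\ge\alpha\sigma(A_I)/4.
\end{equation}
For a decreasing ladder this follows from the definition. For a level ladder, let
\[
\df_A(g)=\sigma(A)-\cut_A(g)=\sum_{v\in A}\sigma(v)(1-g(v)/\varepsilon)^+-Y(g).
\]
This is nondecreasing in $A$. Hence $\df_A(g)\le\alpha s/4$ whenever $A\subseteq U_j$ and $g\ge X_j$. Comparing the sums vertex by vertex and using the submodularity of $Y$, we get
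\[
\df_{A_I\cup A_j}(g_I\wedge g_j)+\df_{A_I\cap A_j}(g_I\vee g_j)\ge\df_{A_I}(g_I)+\df_{A_j}(g_j).
\]
The second term is at most $\alpha s/4$, and the last term exceeds $\alpha s$. By induction,
\begin{equation}
\label{eq:grow}
\sigma(A_I)\ge\df_{A_I}(g_I)\ge3\alpha s|I|/4.
\end{equation}
Since $F_{A_I}(X_j)\ge\sigma(A_I)-\alpha s/4$, the left side of~\eqref{eq:gap} is at least $\alpha s|I|/2$. As $\sigma(A_I)\le 2s|I|$, the claim follows.

\smallskip
{\em Step 2: rows.} Divide the time interval $(0,1]$ into $\lceil1/\eta\rceil$ {\em slots} of length at most $\eta$. We claim that, for any $N$, every sufficiently large index set $J$ contains a {\em row} of size $N$. A row consists of sets $I,J'\subseteq J$ with $\max I<\min J'$ and $|J'|=N$, a vertex $v$, a coordinate $i\le k$, and directed time-expanded paths $P_j$, for $j\in J'$, from $v$ to the $i$th vertex of $X_j$. It must satisfy three conditions.
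\begin{itemize}
\item[(R1)] $y_{g_l}(P_j)\le\eta$ for all $l,j\in J'$.
\item[(R2)] For every node $(p,t)$ of any $P_j$, some $l\in I$ has $g_l(p)<t-15\eta$.
\item[(R3)] Every slot has two numbers $\beta^-$ and $\beta^+$ with the following property. For $l,j\in J'$ and every node $(p,t)$ of $P_j$ in that slot, $g_l(p)$ is within $3\eta$ of $\beta^-$ if $l<j$, and within $3\eta$ of $\beta^+$ if $l>j$.
\end{itemize}

To find a row, choose an admissible $I\subseteq J$ and a large set $J''\subseteq J$ of later indices such that
\[
\sum_{l\in J''}\sigma(A_l)\le\alpha\eta\,\sigma(A_I)/32.
\]
In a decreasing ladder, it suffices to skip enough indices between $I$ and $J''$. In a level ladder, by~\eqref{eq:grow}, it suffices to take $|I|$ large compared with $|J''|$.

For $j\in J''$, decompose a maximum flow to $B(X_j)$ for the request $A_I$ into weighted paths. By Lemma~\ref{lem:basic}(b), the paths that meet $B(g_I^{+15\eta})$ have total weight at most $F_{A_I}(g_I)+\alpha\sigma(A_I)/16$. The paths $P$ with $\sum_{l\in J''}y_{g_l}(P)>\eta$ have total weight at most $(2/\eta)\sum_{l\in J''}Y(g_l)\le\alpha\sigma(A_I)/16$. By~\eqref{eq:gap}, the remaining paths have weight at least $\alpha\sigma(A_I)/8$. The sources at which they start have at least that much supply.

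By averaging, one source $v$ starts a remaining path for at least $\alpha|J''|/8$ indices $j$. For at least a $1/k$ fraction of these, the path ends at the same coordinate $i$ of $X_j$. This gives (R1) and (R2). Since time does not decrease along $P_j$, (R1) implies that
\begin{equation}
\label{eq:slot}
g_l \text{ varies by at most } 2\eta \text{ on the nodes of } P_j \text{ in any one slot.}
\end{equation}
For each ordered pair $(l,j)$ and each slot, record $\lfloor g_l(w)/\eta\rfloor$, where $w$ is the first vertex of $P_j$ in the slot. Record a special symbol if there is no such vertex. By Ramsey's theorem, there is a subset $J'$ of size $N$ on which the record of $l\ne j$ depends only on whether $l<j$. With~\eqref{eq:slot}, this gives (R3).

\smallskip
{\em Step 3: two rows cross.} Extract $kh^2$ rows in succession, each from the set $J'$ of the previous row. Apply Ramsey's theorem to the last such set. We obtain $h^2+4$ indices with the following property. For any two rows and two slots, whether path $j$ of the first row in the first slot shares a vertex with path $j'\ne j$ of the second row in the second slot depends only on whether $j<j'$. Computing the required sizes backwards shows that a ladder of bounded length suffices for all of this.

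Some $h^2$ rows have the same coordinate $i$. By Lemma~\ref{lem:cross}, a path $P_j$ of one row shares a vertex $p$ with a path $Q_{j'}$ of an earlier row, where $j\ne j'$ are among our final indices. Let $(p,t)$ be the corresponding node of $P_j$. Let $\beta^\pm$ be the numbers of the earlier row for a slot in which $Q_{j'}$ visits $p$.

The set $I$ of the later row lies in the set $J'$ of the earlier row and precedes $j'$. So (R2) and (R3) give $\beta^-<t-12\eta$. On the other hand, $P_j$ leads from $(p,t)$ to $X_j$ by time $1$, and $g_j=1$ on $X_j$. So (R1) gives $g_j(p)\ge t-\eta$. If $j<j'$, then $\beta^-\ge t-4\eta$, a contradiction. Hence $j>j'$ and $\beta^+\ge t-4\eta$, which gives $\beta^+-\beta^->8\eta$.

Now take final indices $j_1<l<j_2<j_3$. The path $P_{j_3}$ meets $Q_{j_1}$ at a vertex $p_1$ and $Q_{j_2}$ at a vertex $p_2$, in the same slots as above. By (R3), $g_l(p_1)\ge\beta^+-3\eta$ and $g_l(p_2)\le\beta^-+3\eta$. By~\eqref{eq:slot} for $P_{j_3}$, these two values differ by at most $2\eta$. Thus $\beta^+-\beta^-\le8\eta$, a contradiction.
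\qed
\end{proof}

{\em Few requests.} The next lemma is the core of the algorithm. We repeatedly add candidates that resemble the unknown sinks $o_i$ with respect to the cuts seen so far, in the manner of an indiscernible sequence in model theory. If all combinations of candidates fail, then in each of them two sinks compete for the same flow. This competition yields residual paths between the two sinks. We show that such paths rarely cross, contrary to Lemma~\ref{lem:cross}.

Besides Ramsey's theorem for hypergraphs, we use a theorem of Erd\H{o}s~\cite{Erd64}. For all $k$, $m$ and $\theta>0$, and all $N$ above a computable threshold, every subset of density at least $\theta$ in a product of $k$ sets of size $N$ contains a product of $k$ sets of size $m$.

\begin{lemma}
\label{lem:few}
Assume~\eqref{eq:promise}. Given a family ${\cal R}$ of at most $d$ requests and a rational $0<\delta<1$, one can find in FPT time a tuple $X\in V^k$ with $\loss_A(X)\le\delta$ for all $A\in{\cal R}$.
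\end{lemma}

\begin{proof}
Define the constants
\begin{gather*}
\eta=\frac{\varepsilon\delta}{4k},\qquad C=\frac{8k^2}{\delta},\qquad \gamma=h^{-8},\\
M=\left\lceil\frac{36C}{\eta\gamma}\right\rceil,\qquad \theta=\frac{\gamma}{20M},\qquad \kappa=\frac1{\lceil C/\theta\rceil}.
\end{gather*}
Let $g^A_X$ be the minimizer for $X$ computed by Lemma~\ref{lem:basic}(c). The algorithm builds sets $\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_\ell\subseteq V$. In round $j$, the {\em type} of a vertex $x$ is the list of the integers
\[
\left\lfloor\frac{F_A(x\vee H)}{\kappa\,\sigma(A)}\right\rfloor,
\quad\text{where } A\in{\cal R},\quad \emptyset\ne{\cal X}\subseteq Z_{j-1}^k,\quad H=\Big(\bigwedge_{X\in{\cal X}}g^A_X\Big)^{+\eta}.
\]
The set $Z_j$ consists of $Z_{j-1}$ and one vertex of each type that occurs. At the end, the algorithm tests every tuple in $Z_\ell^k$. For bounded $\ell$, all these sets have bounded size, so this takes FPT time. Suppose that every tuple in $Z_\ell^k$ has loss greater than $\delta$ on some request of ${\cal R}$. We derive a contradiction for a sufficiently large bounded $\ell$.

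\smallskip
{\em Step 1: boxes.} Let $x_{j,i}\in Z_j$ have the same type as $o_i$ in round $j$. For an increasing tuple $u=(u_1,\dots,u_k)$ of rounds, let $X_u=(x_{u_1,1},\dots,x_{u_k,k})$. An {\em $m$-box} is a product of $k$ sets of $m$ rounds, called its {\em sides}, each of which entirely precedes the next. Thus $m$-boxes correspond to sets of $km$ rounds. When a request $A$ is under discussion, we divide capacities and supplies by $\sigma(A)$ and omit $A$ from the notation. For a box $D$, write
\[
g_u=g_{X_u},\qquad g_D=\bigwedge_{u\in D}g_u,\qquad H_D=g_D^{+\eta}.
\]

Color $D$ with the vector of the integers $\lfloor F(H_D)/\kappa\rfloor$, one for each request. By Ramsey's theorem, we may restrict attention to a large set of rounds on which the color of an $m$-box depends only on $m$, for $m=1,2,4,\dots,2^{d/\kappa+1}$. The entries of the color are nonincreasing in $m$, and their sum lies between $0$ and $d/\kappa$. Hence we can fix a bounded $m$ such that $m$-boxes and $2m$-boxes have the same color.

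Call two $m$-boxes $D,D'$ {\em close} if they lie in a common $2m$-box $D''$. Submodularity then gives, for every request,
\begin{equation}
\label{eq:close}
F(H_D\mid H_{D'})\le F(H_D)-F(H_D\wedge H_{D'})\le F(H_D)-F(H_{D''})\le\kappa.
\end{equation}
By Lemma~\ref{lem:basic}(a), it follows that $|F(g\vee H_D)-F(g\vee H_{D'})|\le\kappa$ for every potential $g$.

Choose large blocks $J_1<\dots<J_k<I_1<\dots<I_k$ of rounds, all of the same size, and let $\Omega=I_1\times\dots\times I_k$. Any two $m$-boxes in $\Omega$ are close. For each $u\in\Omega$, fix an $m$-box $D_u\subseteq\Omega$ containing $u$, and write $H_u=H_{D_u}$.

\smallskip
{\em Step 2: the sinks compete.} Fix $u\in\Omega$ and a request with $F(X_u)<1-\delta$. Write $X_u=(x_1,\dots,x_k)$. For $i=1,\dots,k$ in turn, replace the $i$th side of $D_u$ by $m$ rounds from $J_i$. Each step passes to a close box. Let $H$ be the potential of the final box. This box only involves rounds before $I_1$, so $H$ occurs in the types of all the rounds $u_1,\dots,u_k$. Therefore
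\begin{align*}
1=F(O)&\le\sum_iF(o_i\vee H)-(k-1)F(H)\\
&\le\sum_iF(x_i\vee H)-(k-1)F(H)+k\kappa\\
&\le F(H_u)+\sum_iF(x_i\mid H_u)+2k^2\kappa.
\end{align*}
Here $2k^2\kappa\le\delta/4$. Also $X_u\vee H_u\le g_u^{+\eta}$, so Lemma~\ref{lem:basic}(b) gives $F(X_u\vee H_u)\le1-3\delta/4$. Expanding $F(X_u\mid H_u)$ as a telescoping sum, we find an index $i$ with
\begin{equation}
\label{eq:compete}
F(x_i\mid H_u)-F(x_i\mid H_u\vee x_1\vee\dots\vee x_{i-1})\ge\frac{\delta}{2k}.
\end{equation}

\smallskip
{\em Step 3: residual paths.} For the same $u$ and request, we construct an index $i'\ne i$ and a random path $R_u$ from a copy of $x_{i'}$ to a copy of $x_i$. The path may use time-expanded arcs in either direction, and it has the following properties.
\begin{itemize}
\item[(P1)] All its nodes lie in $B(g_u)$.
\item[(P2)] For each $m$-box $D\subseteq\Omega$, it meets $B(H_D)$ with probability at most $\theta$.
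\item[(P3)] $\Ex\,\tau(R_u)\le C$, and the expected number of traversals of each edge $e$ is at most $C\cdot c(e)$.
\end{itemize}

Add terminals $z_0,\dots,z_k$ to the time-expanded network, with arcs of infinite capacity from $B(H_u)$ to $z_0$ and from $B(x_j)$ to $z_j$. For any order of the terminals, successive augmentations give a flow that maximizes the total inflow of every prefix of the order~\cite{Meg74}. Let $\varphi$ be such a flow for the order $z_0,z_1,\dots,z_k$. Let $\varphi'$ be one for an order that begins with $z_0,z_i$. The two flows have the same value and the same inflow at $z_0$.

Decompose $\varphi'-\varphi$, without cancellation, into weighted paths and cycles of the residual network of $\varphi$. The paths start and end in $\{z_1,\dots,z_k\}$. None visits $s^*$, since $\varphi$ is a maximum flow. None visits $z_0$, since the inflow of $z_0$ is maximum. By~\eqref{eq:compete}, the paths ending at $z_i$ have total weight at least $\delta/(2k)$. We keep only these, and shorten each to start at the last terminal that it visits before $z_i$.

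For any potential $H'$, the paths that meet $B(H')$ have total weight at most $F(H'\mid H_u)$. To see this, add arcs from $B(H')$ to $z_0$. Augment $\varphi$ along each such path up to its first node in $B(H')$, and from there to $z_0$. The inflow of $z_0$ starts at $F(H_u)$ and increases by the weight of these paths, and it cannot exceed $F(H'\vee H_u)$.

In particular, no path meets $B(\bar H)$, where $\bar H$ is a minimizer for $H_u$. Consider the cut whose sink side consists of $B(g_u\vee\bar H)$ and the terminals. As $g_u\wedge\bar H\ge g_{D_u}$, its capacity is at most
\begin{align*}
\cut(g_u)+\cut(\bar H)-\cut(g_u\wedge\bar H)&\le F(X_u)+F(H_u)-F(g_{D_u})\\
&\le F(X_u)+\delta/(4k).
\end{align*}
The value of $\varphi$ is at least $F(X_u)$. So the residual capacity entering the sink side is at most $\delta/(4k)$. A path that leaves the sink side has to enter it again. Hence paths of total weight at least $\delta/(4k)$ have all their nodes in $B(g_u)$. Among them, weight at least $\delta/(4k^2)=2/C$ starts at a single terminal $z_{i'}$. Let $R_u$ be one of these last paths, drawn in proportion to its weight, with its two terminals removed.

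Property (P1) holds by construction. By~\eqref{eq:close}, the probability in (P2) is at most $C\kappa/2\le\theta$. For (P3), the weight of the paths on any arc is at most $|\varphi'-\varphi|$. This is at most the capacity of the arc, which gives the bound on traversals. It is also at most $\varphi+\varphi'$. Each of these two flows has total transit time at most $1$: its value is at most $1$, directed paths have transit time at most $1$, and directed cycles have transit time $0$. This gives $\Ex\,\tau(R_u)\le C$.

\smallskip
{\em Step 4: the paths cross often.} By the theorem of Erd\H{o}s, we may replace $\Omega$ by an $N$-box inside it on which the request and the indices $i,i'$ do not depend on $u$. Here $N$ can be made as large as we need. Let $u,u'\in\Omega$ be independent and uniform, and draw $R=R_u$ and $R'=R_{u'}$ independently. We claim that
\begin{equation}
\label{eq:often}
\Pr[R\text{ and }R'\text{ share a vertex of }G]\ge\gamma.
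\end{equation}
Indeed, draw an $h^2\times h^2$ array of tuples. Choose coordinate $i'$ once for each row, coordinate $i$ once for each column, and the other coordinates and the path separately for each cell. Two cells in different rows and columns are distributed as $(u,R)$ and $(u',R')$. By Lemma~\ref{lem:cross}, one of the at most $h^8$ such pairs always shares a vertex. This proves~\eqref{eq:often}.

When $R$ and $R'$ share a vertex, let $p$ be their first common vertex in a fixed order of $V$.

\smallskip
{\em Step 5: other potentials are low at the crossing.} Let $u''\in\Omega$ be uniform and independent of the previous choices. We claim that
\begin{equation}
\label{eq:low}
\Pr[\,p\text{ exists and }g_u(p)<g_{u''}(p)+\eta/2\,]\le4\theta.
\end{equation}
Define a pseudometric on $V$ by letting $\rho(v,w)$ be the average of $|g_\omega(v)-g_\omega(w)|$ over $\omega\in\Omega$. By (P3) and $Y(g_\omega)\le1$, the expected $\rho$-length of $R'$ is at most $2C$. Except with probability $\theta$, it is at most $2C/\theta$.

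Fix such an $R'$, and let $\zeta=\theta\eta/(8m^k)$. Walking along $R'$, we can choose a set $W$ of at most $1+2C/(\theta\zeta)$ vertices such that every vertex of $R'$ is within $\rho$-distance $\zeta$ of $W$. Group the tuples $\omega\in\Omega$ by the vector $(\lfloor8g_\omega(w)/\eta\rfloor)_{w\in W}$. The number of groups is bounded independently of $N$. In each group, take a maximal family of disjoint $m$-boxes. By the theorem of Erd\H{o}s, for a large enough bounded $N$, these boxes cover all but a $\theta$ fraction of $\Omega$. This requirement fixes $N$, and hence $\ell$.

Except with probability $\theta$, the tuple $u''$ lies in one of these boxes, say $D$. The box $D$ is determined by $R'$ and $u''$, so it is independent of $(u,R)$. By (P2), $R$ avoids $B(H_D)$ except with probability $\theta$.

If $p$ exists, choose $w\in W$ with $\rho(p,w)\le\zeta$. Call $\omega$ {\em exceptional} if $|g_\omega(p)-g_\omega(w)|>\eta/8$. At most a $\theta/m^k$ fraction of $\Omega$ is exceptional, and each box has $m^k$ elements. As $u''$ is independent of $R$ and $R'$, the box $D$ contains an exceptional tuple with probability at most $\theta$.

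Suppose that none of these four bad events occurs. Comparing values at $p$ and at $w$ gives $g_D(p)\ge g_{u''}(p)-3\eta/8$. Let $(p,t)$ be a node of $R$. It lies in $B(g_u)$ and outside $B(H_D)$, so
\[
g_u(p)\ge t>g_D(p)+\eta\ge g_{u''}(p)+\eta/2.
\]
This proves~\eqref{eq:low}. By symmetry, the same bound holds with $g_{u'}$ in place of $g_u$.

Now draw further independent uniform tuples $u^1,\dots,u^M$, and let
\[
\psi=\big(\min\{g_u,g_{u'}\}-\max\{g_{u^1},\dots,g_{u^M}\}\big)^+.
\]
By~\eqref{eq:often} and~\eqref{eq:low}, the maximum of $\psi$ on $R$ is at least $\eta/2$ with probability at least $\gamma-8M\theta>\gamma/2$.

\smallskip
{\em Step 6: capacities keep $\psi$ small.} Call an edge {\em active} if $\psi$ is positive at one of its ends. The function $\psi$ changes only along active edges. Along an active edge $e$ it changes by at most $2\tau(e)+y(e)$, where $y(e)$ is the sum of the jumps of the $M+2$ potentials.

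Condition on $u$ and $R$. By symmetry among $u',u^1,\dots,u^M$, the function $\psi$ is positive at any given vertex with probability at most $1/M$. So the expected value of $\psi$ at the first vertex of $R$ is at most $1/M$. By (P3), the terms $2\tau(e)$ on the active edges of $R$ have expected sum at most $4C/M$.

Next, $y(e)$ is a symmetric function of the $M+2$ tuples. At any vertex, $\psi>0$ requires $u$ and $u'$ to give values strictly above all the others. Given the multiset of the tuples, $e$ is therefore active with probability at most $2/\binom{M+2}2$. It follows that
\[
\Ex\big[y(e)\cdot{\bf 1}_{e\text{ active}}\big]\le\frac4M\,\Ex\,y_{g_u}(e).
\]
Given all the tuples, $R$ traverses $e$ at most $C\cdot c(e)$ times in expectation. So the terms $y(e)$ on the active edges of $R$ have expected sum at most $(4C/M)\,\Ex\,Y(g_u)\le4C/M$.

Altogether, the expected maximum of $\psi$ on $R$ is at most $9C/M$. By Markov's inequality, this maximum reaches $\eta/2$ with probability at most $18C/(\eta M)\le\gamma/2$. This contradicts Step~5.
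\qed
\end{proof}

{\em Many scales.} The number of scales of supply is not bounded, so we cannot pass one request from every scale to Lemma~\ref{lem:few}. We get around this with the reweighting method of Clarkson~\cite{Cla95}, using Lemma~\ref{lem:ladder} in place of random sampling.

\begin{lemma}
\label{lem:many}
Assume~\eqref{eq:promise}. Let ${\cal A}$ be a family of requests in which, for every $s>0$, at most $d$ requests have supply in $[s,2s)$. Given a rational $0<\alpha<1$, one can find in FPT time a tuple $X\in V^k$ with $\loss_A(X)\le\alpha$ for all $A\in{\cal A}$.
\end{lemma}

\begin{proof}
Note that $|{\cal A}|\le d(1+\log_2\sigma(S))$. Order ${\cal A}$ by nonincreasing supply. In any subsequence, keeping every $d$th request makes the supply drop by a factor of at least $2$ at each step. Put $L_1=d\cdot L(\alpha)$ and $L_2=d\cdot L(\alpha/4)$. Say that $X$ {\em violates} $A$ if $\loss_A(X)>\alpha/4$.

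For the analysis, we first define a subfamily ${\cal B}$. Scan ${\cal A}$ in order. Add $A$ to ${\cal B}$ if some $X\in V^k$ has $\loss_A(X)>\alpha$ and violates no current member of ${\cal B}$. If ${\cal B}$ reached size $L_1$, we would obtain a decreasing $\alpha$-ladder of length $L(\alpha)$. So $|{\cal B}|<L_1$. By construction, every $X$ with loss greater than $\alpha$ on some member of ${\cal A}$ violates a member of ${\cal B}$.

Next, suppose that the requests have positive weights with sum $w$. We show how to find $X$ whose violated requests weigh at most $w/(2L_1)$. Greedily cut the ordered family into intervals, each of which is a singleton or weighs at most $w/(2L_1L_2)$. Two consecutive intervals together exceed this weight, so there are $K\le4L_1L_2+1$ intervals. Start with the family ${\cal R}$ of the requests that form singleton intervals, and repeat the following:
\begin{itemize}
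\item use Lemma~\ref{lem:few} to find $X$ with loss at most $\alpha/16$ on all of ${\cal R}$;
\item mark the intervals that contain a request violated by $X$;
\item if fewer than $L_2$ intervals are marked, return $X$; otherwise add one violated request from each marked interval to ${\cal R}$, and clear the marks.
\end{itemize}
Singletons are never marked, so the returned $X$ is as required. Suppose that $L_2$ unsuccessful iterations mark the same set of intervals. From the $j$th of them, take its tuple and the request that it added from the $j$th marked interval. Keeping every $d$th pair gives a decreasing $(\alpha/4)$-ladder of length $L(\alpha/4)$, which is impossible. So there are at most $2^KL_2$ iterations, and $|{\cal R}|$ stays bounded.

Finally, start with unit weights and compute $X$ as above. If $X$ has loss at most $\alpha$ on all of ${\cal A}$, we are done. Otherwise, double the weights of the violated requests and repeat. Each repetition doubles the weight of a member of ${\cal B}$, and multiplies the total weight by at most $1+1/(2L_1)$. After $r$ repetitions we have $2^{r/L_1}\le|{\cal A}|\,e^{r/(2L_1)}$, and so $r\le6L_1\ln|{\cal A}|$.
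\qed
\end{proof}

We can now assemble the approximation scheme.

\begin{proof}[of Theorem~\ref{thm:main}]
We first describe the procedure for a fixed target time, scaled to $1$. Let $\alpha=\varepsilon/2$ and $L=L(\alpha)$. For each power of two $s$ with $1\le s\le\sigma(S)$, we keep the union $U^s$ of the requests found so far whose supply lies in $[s,2s)$. Initially all these sets are empty. We repeat the following:
\begin{itemize}
\item use Lemma~\ref{lem:many} to find $X$ with loss at most $\alpha/(8L)$ on every nonempty $U^s$;
\item if $T(X)\le1+\varepsilon$, return $X$;
\item otherwise, use Lemma~\ref{lem:basic}(d) to find a request $A$ with $\loss_A(X)>\alpha$, and add it to the appropriate set $U^s$.
\end{itemize}
As long as each scale has received fewer than $L$ requests, every nonempty $U^s$ satisfies $s\le\sigma(U^s)<2Ls$. Lemma~\ref{lem:many} then applies with $d=4L$, and it gives $\sigma(U^s)-F_{U^s}(X)\le\alpha s/4$. So the requests received by one scale, together with the tuples that produced them, form a level $\alpha$-ladder. By Lemma~\ref{lem:ladder}, no scale ever receives $L$ requests. Hence there are at most $L(1+\log_2\sigma(S))$ iterations.

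Under~\eqref{eq:promise}, the procedure therefore returns a tuple $X$ with $T(X)\le1+\varepsilon$ in FPT time. We used~\eqref{eq:promise} only to guarantee that the search in Lemma~\ref{lem:few} succeeds. If that search ever fails, we abandon the target. The time bound thus holds for every target.

It remains to choose the target. We may assume that $h\ge4$, so that subdividing edges creates no $K_h$ minor. If $|S|\le k$, then $OPT=0$. If more than $k$ components contain sources, there is no feasible solution. Otherwise, apply Lemma~\ref{lem:sub}, and let $T^*\le(1+2\varepsilon)\,OPT$ be the optimum over sets of $k$ vertices of the subdivided graph. Some source is not a sink, so $T^*\ge1/c(E)$. Evacuating the sources one at a time shows that $T^*\le\sigma(S)+|S|\tau(E)$.

We try as targets all powers of $1+\varepsilon$ between this lower bound and three times this upper bound. We output the solution for the smallest successful target. One of the targets $t$ satisfies $T^*\le(1-\varepsilon)t\le(1+\varepsilon)T^*$, and this target succeeds. So the output satisfies
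\[
T(X)\le\frac{(1+\varepsilon)^2(1+2\varepsilon)}{1-\varepsilon}\cdot OPT.
\]
Dividing $\varepsilon$ by a constant gives the first claim.

For the discrete model, use the integral subdivision of Lemma~\ref{lem:sub}. Some set of $k$ integral positions has continuous evacuation time at most $OPT_{\rm d}+1$. We can thus find integral positions $X$ with $T(X)\le(1+\varepsilon/2)(OPT_{\rm d}+1)$. Their discrete evacuation time is at most
\[
OPT_{\rm d}+\lceil\varepsilon(OPT_{\rm d}+1)/2\rceil\le(1+\varepsilon)\,OPT_{\rm d}+1,
\]
which is the second claim.
\qed
\end{proof}

\section{Hardness of $k$-{\sc Sink Location} on planar networks}

We reduce from {\sc Grid Tiling with $\le$}. The input is an $r\times r$ board in which each cell $(i,j)$ has a nonempty set of pairs from $\{1,\dots,n\}^2$. One must choose a pair $(a_{ij},b_{ij})$ in each cell so that $a_{ij}\le a_{i+1,j}$ and $b_{ij}\le b_{i,j+1}$. This problem is $W[1]$-hard when parameterized by $r$~\cite{CFK15}. The first half of the reduction is modeled on the {\sc Planar Arc Supply} problem of Bodlaender, Lokshtanov and Penninkx~\cite{BLP09}. For a related hardness result on planar $k$-{\sc Center}, see~\cite{FM20}.

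\begin{proof}[of Theorem~\ref{thm:hard}]
Place a {\em hub} at the midpoint of every side of every cell. Join the four hubs of each cell by a directed cycle of four {\em links}. This gives a planar graph with $k=4r^2$ links. Let $q=n^2+1$ and $K=3q$. Color the cells as a chessboard, and give weight $\omega=K^2$ to black cells and $\omega=K$ to white cells.

Each link has one {\em option} for each pair of its cell. The option for the $l$th pair $(a,b)$ offers the amount $\omega(q-l)$ to the tail of the link and $\omega l+b'$ to its head. Here $b'$ equals $n-a$, $a$, $n-b$ or $b$, according as the head lies on the side facing $(i+1,j)$, $(i-1,j)$, $(i,j+1)$ or $(i,j-1)$. A hub shared by two cells has {\em demand} $\Lambda=(K^2+K)q+n$. A hub on the boundary has demand $\omega q$.

We claim that the tiling instance is solvable if and only if one can choose an option for each link so that every hub is offered at least its demand. A tiling gives such a choice directly. Conversely, consider a hub of a black cell, and suppose that the incoming and outgoing links of this cell use options $l$ and $l'$. The hub is offered less than $K^2(q+l-l')+K^2$, so $l\ge l'$. Going around the cycle, all four links of the cell use the same pair. The terms in $K^2$ now match the demands exactly. Since $2n<K$, the same argument applies to the white cells. The remaining conditions at the shared hubs are the inequalities of the tiling problem.

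We now build the network. Each hub is a source whose supply is $100$ times its demand. Each link is replaced as follows.
\begin{itemize}
\item Each option becomes a vertex, joined to the two hubs by edges of transit time $2$. The capacities are $100$ times the amounts offered.
\item The option vertices are joined in a path, by edges of capacity $1$ and transit time $0$.
\item A new source of supply $1$ is attached to the first option vertex, by a pendant edge of capacity $1$ and transit time $2$.
\end{itemize}
The network is planar. If all demands can be met, then sinks at the chosen option vertices evacuate it by time $3$.

Conversely, suppose that $OPT\le3+\xi$, where $\xi=1/(8\Lambda)$. Each pendant source has a sink within distance $2+\xi$, since it takes one unit of time to empty unless it is itself a sink. These $k$ regions are disjoint, so each contains exactly one sink. If a sink lies inside an edge from an option vertex to a hub, move it to the option vertex. The evacuation time is now at most $3+2\xi<4$. For each link, choose the option at which its sink lies, or an arbitrary option if there is none.

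The supply of a hub has no time to reach another hub, so it goes to the sinks of the at most four incident links. The part that enters these sinks through edges of capacity $1$ is at most $4\cdot2\cdot4=32$. The rest goes directly to the chosen option vertices and leaves the hub by time $1+2\xi$. Hence a hub with demand $\lambda\le\Lambda$ that is offered $\mu$ satisfies
\[
100\lambda\le100(1+2\xi)\mu+32.
\]
If $\mu\le\lambda-1$, the right side is at most $100\lambda-100+25+32$, which is too small. So all demands are met.

Thus $OPT\le3$ for solvable instances and $OPT>3+\xi$ for the others, where $1/\xi$ is polynomial in $n$. A $(1+\xi/3)$-approximation distinguishes the two cases. In the discrete model, they give $OPT_{\rm d}\le2$ and $OPT_{\rm d}\ge3$, respectively.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:dich}]
A minor-closed class other than the class of all graphs excludes some $K_h$, so Theorem~\ref{thm:main} applies. For the class of all graphs, take the incidence graph of a {\sc Hitting Set} instance, as in~\cite{BHKO15}. Give supply $1$ to every set, and give every edge transit time $1$ and capacity $2$. A hitting set of size $k$ gives $OPT\le3/2$. The sets at distance less than $2$ from any one position have a common element, so $OPT\ge2$ if there is no such hitting set. A $5/4$-approximation would therefore decide the $W[2]$-hard problem {\sc Hitting Set}.
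\qed
\end{proof}

\section{Conclusion}

We have shown that, on undirected networks excluding a fixed minor, $k$-{\sc Sink Location} in continuous time can be approximated within $1+\varepsilon$ in time $f(k,\varepsilon)\cdot|{\cal N}|^{O(1)}$. Unless $FPT=W[1]$, neither the excluded minor nor the superpolynomial dependence on $1/\varepsilon$ can be dropped. Two questions remain. The first is whether the Ramsey arguments can be replaced by a direct construction that gives a moderate function $f$, at least on planar networks. The second is whether a similar scheme exists when the objective is the sum of the arrival times of all evacuees.

\end{document}
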